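\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\tb}{\mathsf{b}}
\newcommand{\ti}{\mathsf{i}}

\begin{document}
\title{The Price of Primary Priority in Multichannel Cooperative
Cognitive Radio Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Secondary users (SUs) that relay for a primary user (PU) create their own
transmission opportunities. With one PU, absolute PU priority is known to cost
the SUs nothing, and spectrum sensing is all the feedback they need. We determine
the worst-case cost of priority for $N$ PUs on orthogonal channels. We assume
independent i.i.d.\ traffic of known rates and perfect sensing, and we require
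mean-rate stable PU queues. Suppose that the sets of channels on which the SUs can
be active at once form a matroid. Then sensing-only policies attain the fraction
$1-(1-1/k)^k$ of every SU rate vector achievable without priority. Here
$k=\min\{c,m+1\}$, $c$ is the size of the largest cocircuit, and $m$ bounds the
number of PUs whose load is below their unassisted service rate. For every matroid
and every $m$, no larger fraction can be guaranteed, even with full knowledge of
the queue lengths. When $m=0$, priority is free under every downward-closed
constraint on channel sets. If feasibility may also depend on the individual
actions, as with dedicated single-radio relays, the worst-case fraction is exactly
$1/N$.
\end{abstract}

\section{Introduction}

A cognitive radio network lets unlicensed \emph{secondary users} (SUs) transmit on
a channel while its owner, the \emph{primary user} (PU), has nothing to send. The
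SUs need not wait passively for such slots. By relaying PU packets they drain the
PU queue faster, and the idle time gained may repay the power spent.

Early queueing studies of this trade analyzed specific protocols
\cite{Simeone}. Urgaonkar and Neely \cite{UN} found an optimal policy for a PU
that is stable without help. Chatzidiamantis, Matskani, Georgiadis, Koutsopoulos
and Tassiulas \cite{CMGKT} removed that restriction and proved a structural
result. Policies that respect PU priority and see only whether the channel is busy
achieve the same SU rates as policies that see the whole queue and may silence the
PU at will. Their theorem concerns a single PU.

A secondary network usually faces many licensed channels and has too few radios to
be active on all of them. Less is known in this setting. In \cite{EKP}, the
parameters of a relaying protocol for two PUs are optimized. In \cite{DAC}, a
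guaranteed stability region is obtained for networks with periodic PU arrivals.
Scheduling from empty/nonempty information is throughput optimal on certain
interference graphs \cite{MGK}, but in that model no user has a right to the
channel. To our knowledge, it has not been determined how much throughput priority
can cost when there are several PUs.

Priority does cost something, because idle slots may occur on more channels at once
than the SUs can use. For independently available options, such losses are
measured by the correlation gap and controlled by contention resolution schemes
\cite{CCPV,CVZ,HKLV}. Two obstacles prevent a direct use of that theory. First,
availability here is produced by the policy, so the channels are dependent. Patel
and Wajc \cite{PW} meet a related dependence in a market for perishable goods,
where their general guarantee loses a further factor of two. Second, contention
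resolution reduces every rate, whereas a PU that relies on relaying may become
unstable if its help is reduced at all.

In this work we overcome both obstacles with no loss in the constant. Throughout,
the PUs use orthogonal channels, their arrivals are independent and i.i.d.\ with
known rates, sensing is perfect, and stability means mean-rate stability, as in
\cite{CMGKT}. We prove three results.
\begin{enumerate}
\item Suppose that the sets of channels on which the SUs can be active together
form a matroid with largest cocircuit size $c$. Suppose that at most $m$ PUs have
load below their unassisted service rate, and put $k=\min\{c,m+1\}$. Then
sensing-only policies keep every PU stable, meet every power budget, and attain
the fraction $1-(1-1/k)^k>1-1/e$ of the rate region without priority. For every
matroid and every $m$ this constant is best possible, even for policies that see
all queue lengths.
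\item If every PU has load at least its unassisted service rate, then priority is
free under any downward-closed constraint on the set of active channels.
\item If the constraint may distinguish between actions on the same channel, the
worst-case fraction for $N$ PUs is exactly $1/N$. Single-radio SUs with
specialized roles already give this worst case.
\end{enumerate}

Section~\ref{sec:model} defines the model. Section~\ref{sec:main} states the main
theorem and builds the policy, and Section~\ref{sec:ext} treats constraints that
are not matroids. Section~\ref{sec:impl} discusses implementation, and
Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{System Model}\label{sec:model}

\subsection{System Model Parameters}

Time is slotted. PU $n\in\mathcal N=\{1,\dots,N\}$ owns channel $n$ and receives
$A_n(t)$ packets in slot $t$. These variables are i.i.d.\ in $t$ and independent
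across $n$, with mean $\lambda_n>0$ and finite variance. An unassisted
transmission of PU $n$ succeeds with probability $\mu_n>0$. We call the PU
\emph{light} if $\lambda_n<\mu_n$. There are finitely many SUs, all infinitely
backlogged, and SU $s$ has average power budget $\hat P_s$.

\subsection{Available Controls}

Channel $n$ has a finite set $\mathcal H_n$ of \emph{relay actions} and a finite
set $\mathcal U_n$ of \emph{access actions}. Action $a$ is performed by SU $s(a)$
at power $P(a)\ge0$.
\begin{itemize}
\item A relay action raises the success probability of the PU to
$\mu_n+\delta_a$, where $0\le\delta_a\le1-\mu_n$. It has no effect if the PU queue
is empty.
\item An access action silences the PU and delivers a packet of SU $s(a)$ with
probability $r(a)$.
\end{itemize}
Let $p_n(t)$ be the resulting success probability of PU $n$, and let $V_n(t)$ be
independent uniform variables on $(0,1)$. The queues start empty and satisfy
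\begin{equation}\label{eq:queue}
Q_n(t+1)=(Q_n(t)-S_n(t))^++A_n(t),\qquad S_n(t)=\mathbf 1\{V_n(t)\le p_n(t)\}.
\end{equation}
Channel $n$ is \emph{idle} in slot $t$ if $Q_n(t)=0$, and \emph{busy} otherwise.

A \emph{schedule} is a set of actions with at most one on each channel. The
feasible schedules form a downward-closed family $\Sigma$. The constraint is
\emph{channel-level} if a schedule is feasible exactly when its set of channels
belongs to a given downward-closed family $\M$ that contains all singletons. In
that case a radio assigned to a channel can carry out any action on it. The
following channel-level constraints are matroids:
\begin{itemize}
\item one SU action per slot, as in \cite{CMGKT}, or more generally at most $K$
actions per slot;
\item disjoint groups of channels, each served by its own radios;
\item a pool of radios that differ only in the channels to which they can tune.
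\end{itemize}

\subsection{Admissible Policies and Rate Regions}

A policy chooses the schedule of slot $t$ from the past, possibly at random. It
may know $Q(t)$, but not $A(t)$ or $V(t)$. Following \cite{CMGKT}, we compare
three classes.
\begin{itemize}
\item $\C_2$ contains the policies for which $\E Q_n(t)/t\to0$ for all $n$, and
for which the $\limsup$ of the expected time-average power of each SU $s$ is at
most $\hat P_s$.
\item $\C_1$ contains the policies in $\C_2$ that obey \emph{PU priority}: access
actions are taken only on idle channels.
\item $\C_0$ contains the policies in $\C_1$ that are \emph{sensing-only}: they
observe nothing except which channels are idle in each slot.
\end{itemize}
Our sensing-only policies may keep a clock and counters, whereas those of
\cite{CMGKT} are memoryless. The rate of an SU is the $\liminf$ of its expected
number of deliveries per slot. The region $\R_i$ consists of the nonnegative
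vectors dominated by the rate vector of some policy in $\C_i$. Thus
$\R_0\subseteq\R_1\subseteq\R_2$.

\section{Characterization of the Price of Priority}\label{sec:main}

\subsection{Achievable Rate Region of Policies in Class $\C_2$}

For a vector $x$ and a set $Y$, write $x(Y)=\sum_{a\in Y}x_a$. Let $x$ lie in the
convex hull of the indicator vectors of $\Sigma$, and put $h_n=x(\mathcal H_n)$
and $u_n=x(\mathcal U_n)$. We call $x$ \emph{feasible} if, for all $n$ and $s$,
\begin{equation}\label{eq:lp}
\mu_n(1-u_n)+\sum_{a\in\mathcal H_n}\delta_ax_a\ge\lambda_n,
\qquad \sum_{a:\,s(a)=s}P(a)x_a\le\hat P_s .
\end{equation}
Let $\bar r_s(x)$ be the sum of $r(a)x_a$ over the access actions of SU $s$. The
next statement is standard \cite{Neely}.

\begin{prop}\label{prop:lp}
$\R_2=\{r:\ 0\le r\le\bar r(x)\text{ for some feasible }x\}$.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:lp}.
\end{IEEEproof}

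We \emph{normalize} a feasible $x$ by multiplying the relay variables of each
channel by the smallest factor in $[0,1]$ that preserves \eqref{eq:lp}. This does
not change $\bar r(x)$. Afterwards, call channel $n$ \emph{assisted} if $h_n>0$.
An assisted channel satisfies
\begin{equation}\label{eq:balance}
\mu_n(1-u_n)+\Delta_nh_n=\lambda_n,\qquad
\Delta_n:=\frac1{h_n}\sum_{a\in\mathcal H_n}\delta_ax_a>0 .
\end{equation}
For the other channels put $\Delta_n=0$. To \emph{relay on} $n$ will mean to draw
$a\in\mathcal H_n$ independently with probability $x_a/h_n$. To \emph{access} $n$
will mean to draw $a\in\mathcal U_n$ independently with probability $x_a/u_n$.

\subsection{The Main Theorem}

A \emph{cocircuit} of a matroid is the complement of a maximal nonspanning set.
Equivalently, it is the set of channels that can complete a given independent set
that is one element short of a basis. So a cocircuit is a set of channels that
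compete for the last free radio. Define
\[
\gamma_k=1-\Bigl(1-\frac1k\Bigr)^k .
\]

\begin{thm}\label{thm:main}
Let $\M$ be a matroid whose largest cocircuit has $c$ elements. Let $m\ge0$ be an
integer and $k=\min\{c,m+1\}$.
\begin{enumerate}
\item[(a)] Every system with channel-level constraint $\M$ and at most $m$ light
PUs satisfies $\gamma_k\R_2\subseteq\R_0$.
\item[(b)] For every $\alpha>\gamma_k$, some such system has
$\alpha\R_2\not\subseteq\R_1$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

With $K\le N$ interchangeable radios, $c=N-K+1$. For $N=1$ the constant is $1$, in
agreement with \cite{CMGKT}. For two PUs and one radio it can already be $3/4$.
Part (a) reduces only the SU rates. The PU loads and the power budgets are those
of the benchmark, and the loads may lie on the boundary of the stability region.

\begin{cor}\label{cor:reg}
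Assume the hypotheses of Theorem~\ref{thm:main}(a) and $\R_2\ne\emptyset$.
\begin{enumerate}
\item[(i)] If $f$ is concave and $f(0)\ge0$, then
$\sup_{\R_0}f\ge\gamma_k\sup_{\R_2}f$.
\item[(ii)] Suppose that some feasible point satisfies all of \eqref{eq:lp}
strictly. Then for every $r\in\R_2$ and $\alpha<\gamma_k$, some policy in $\C_0$
has rates at least $\alpha r$ and returns to the state with all PU queues empty in
i.i.d.\ cycles of finite mean length.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\subsection{Construction of the Policy in Class $\C_0$}

Fix a normalized feasible $x$ and write $\gamma=\gamma_k$. The aim is to relay on
each channel $n$ with frequency $h_n$ and to access it with frequency
$\gamma u_n$. Recall that the polytope of a matroid with rank function $\rho$ is
$\{y\ge0:\ y(Y)\le\rho(Y)\text{ for all }Y\}$. It is the convex hull of the
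independent sets \cite{Schrijver}.

\subsubsection{Modes and blocks}

Suppose that an assisted channel receives a total share $y_n$ of the slots. The
balance equation \eqref{eq:balance} then fixes its relay and access shares:
\begin{equation}\label{eq:split}
h_n(y)=\frac{\lambda_n-\mu_n+\mu_ny_n}{\mu_n+\Delta_n},\qquad
u_n(y)=\frac{\mu_n-\lambda_n+\Delta_ny_n}{\mu_n+\Delta_n}.
\end{equation}
For an unassisted channel put $h_n(y)=0$ and $u_n(y)=u_n$. Let $\Pi$ be the set of
$y$ in the polytope of $\M$ such that $h_n(y),u_n(y)\ge0$ for assisted $n$ and
$y_n=u_n$ for unassisted $n$.

The point $z=(h_n+u_n)_n$ lies in $\Pi$. Write it as a convex combination
$\sum_yw_y\,y$ of vertices of $\Pi$ with positive weights, and call these vertices
\emph{modes}. Since \eqref{eq:split} is affine,
\begin{equation}\label{eq:average}
\sum_yw_yh_n(y)=h_n,\qquad\sum_yw_yu_n(y)=u_n .
\end{equation}
In mode $y$, each channel is of one of three kinds.
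\begin{itemize}
\item It is \emph{relay-only} if $u_n(y)=0$. Then $\mu_n+\Delta_ny_n\ge\lambda_n$.
\item It is \emph{access-only} if $h_n(y)=0<u_n(y)$. Then
$0<y_n\le1-\lambda_n/\mu_n$, so its PU is light.
\item It is \emph{mixed} if $h_n(y)>0$ and $u_n(y)>0$.
\end{itemize}
Only mixed channels create harmful dependence, since only they are both controlled
and watched for idle slots. The next lemma keeps them apart. Its proof is the
exchange argument of pipage rounding \cite{CCPV}.

\begin{lem}\label{lem:blocks}
For every mode $y$ there is a partition of $\mathcal N$ into \emph{blocks}, with a
minor of $\M$ on each block, such that:
\begin{enumerate}
\item[(i)] the restriction of $y$ to each block lies in the polytope of its minor;
\item[(ii)] a union of independent sets, one from each minor, is independent in
$\M$;
\item[(iii)] each block contains at most one mixed channel.
\end{enumerate}
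\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:blocks}.
\end{IEEEproof}

\subsubsection{A rank inequality}

The next lemma says that options which are always available can keep their full
rates while randomly available options keep the fraction $\gamma_k$.

\begin{lem}\label{lem:rank}
Let $y$ lie in the polytope of a matroid with rank function $\rho$ whose
cocircuits have at most $c$ elements. Let $F$ and $L$ be disjoint sets of
elements, and let $X\subseteq L$ contain each $n\in L$ independently with
probability at least $y_n$. Then, for every positive integer
$k\ge\min\{c,|L|\}$,
\[
\E\rho(F\cup X)\ge y(F)+\gamma_k\,y(L).
\]
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:rank}.
\end{IEEEproof}

For $F=\emptyset$, the bound with $1-1/e$ is from \cite{CCPV}, and the bound with
$\gamma_{|L|}$ is from \cite{CVZ}. Bounds in terms of rank and girth appear in
\cite{HKLV}. Our proof adapts the differential inequality of \cite{CCPV,CVZ} to
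cocircuits.

\subsubsection{The deficit rule}

Time is divided into \emph{frames}. Frame $\ell=1,2,\dots$ has $T=\ell^2$ slots
and consists of $\ell$ \emph{epochs} of $\ell$ slots. Each frame is assigned to a
mode that is furthest behind its share $w_y$ of the elapsed time. Within a frame
the blocks run separately, which is feasible by Lemma~\ref{lem:blocks}(ii).

Consider one block. Let $F$ be its set of relay-only channels, $L$ its set of
access-only channels, and $\star$ its mixed channel, if there is one. In each slot
the channels present \emph{requests}.
\begin{itemize}
\item Each $n\in F$ presents a relay request, of type $n$.
\item Each idle $n\in L$ presents an access request, of type $n$.
\item Channel $\star$ presents a relay request of type $\tb$ if it is busy, and an
access request of type $\ti$ if it is idle.
\end{itemize}
Among the first $t$ slots of the frame, let $G_j(t)$ count the granted requests of
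type $j$, and let $I_\star(t)$ count the idle slots of $\star$. Define the
\emph{deficits}
\begin{equation}\label{eq:deficits}
\begin{aligned}
Z_n(t)&=y_nt-G_n(t)\quad(n\in F), &\qquad Z_\tb(t)&=y_\star t-G_\tb(t)-I_\star(t),\\
Z_n(t)&=\gamma y_nt-G_n(t)\quad(n\in L), & Z_\ti(t)&=\gamma I_\star(t)-G_\ti(t).
\end{aligned}
\end{equation}
At the start of each epoch, list the types with positive deficit in decreasing
order of deficit. In each slot of the epoch, scan this list. Grant a presented
request if its channel, together with those already granted, is independent in the
minor of the block.

This policy is sensing-only and obeys PU priority. Serving the largest deficit
first, and analyzing such rules by fluid limits, are established ideas
\cite{HBK,DW}. Two features are specific to our problem. Every idle slot of
$\star$ is charged to its relay deficit, whether or not the slot is used. Also,
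the list is frozen during an epoch. As a result, $\star$ tends to be idle when its
competitors are busy, so the remaining dependence works in our favor.

In a window of $T$ slots, we write $o(T)$ for a random term whose absolute value,
maximized over its time arguments, has expectation $o(T)$.

\begin{lem}\label{lem:frame}
In every block, as $\ell\to\infty$, all deficits satisfy $Z_j(t)=o(T)$. If the
block has a mixed channel, then also $I_\star(T)\le u_\star(y)T+o(T)$.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:frame}.
\end{IEEEproof}

The proof needs no bound on the backlog with which $\star$ enters the frame. This
is what keeps errors from growing as the policy moves between modes.

\section{Extensions to Other Constraints}\label{sec:ext}

\subsection{Channel-Level Constraints without Light PUs}

For $m=0$, Theorem~\ref{thm:main} says that priority is free. This conclusion does
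not need a matroid. A PU with $\lambda_n\ge\mu_n$ is almost never idle while it is
left alone, so the SUs can decide when its idle slots occur.

\begin{thm}\label{thm:heavy}
If the constraint is channel-level and $\lambda_n\ge\mu_n$ for all $n$, then
$\R_0=\R_1=\R_2$.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:heavy}.
\end{IEEEproof}

In this regime Proposition~\ref{prop:lp} gives the exact rate region under
priority, for example for an arbitrary conflict graph on the channels.

\subsection{Constraints That Depend on the Actions}

A dedicated relay cannot use a slot in which its PU turns out to be idle. The
constraint is then not channel-level, and no constant fraction survives.

\begin{thm}\label{thm:general}
\begin{enumerate}
\item[(a)] For every downward-closed $\Sigma$, $\frac1N\R_2\subseteq\R_0$.
\item[(b)] For every $N\ge2$ and $\alpha>1/N$, there is a system with
$\alpha\R_2\not\subseteq\R_1$. It has no light PU, and its only scheduling
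constraint is one action per SU and per channel.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:general}.
\end{IEEEproof}

By part (a), $\C_0$ is nonempty whenever $\C_2$ is. Hence priority and
sensing-only operation never shrink the set of PU loads that can be stabilized.

\section{Implementation and Numerical Illustration}\label{sec:impl}

For a concave nondecreasing utility, $x$ is found offline from a convex program
with constraints \eqref{eq:lp}. By Carath\'eodory's theorem, $N+1$ modes suffice.
Online, the deficit rule keeps $O(N)$ counters and makes at most $N$ independence
tests per slot. It uses the arrival means but not the arrival distributions, and
it needs no acknowledgments. The guarantees are as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|}\hline
$k$ & 1 & 2 & 3 & 5 & 10 & $\to\infty$\\\hline
$\gamma_k$ & 1 & 0.750 & 0.704 & 0.672 & 0.651 & 0.632\\\hline
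\end{tabular}
\end{center}

As an example, take one radio and two PUs with $\lambda_n=0.5$ and $\mu_n=0.4$.
Let relaying raise the success probability to $0.8$, let access always succeed,
and let power be plentiful. Then \eqref{eq:balance} gives $h_n=u_n+1/4$, so the
largest SU rate without priority is $u_1+u_2=1/4$. The mode $y=(3/4,1/4)$ attains
it under priority. Channel 2 is relayed in a quarter of the slots, which just
matches its load. Channel 1 is relayed in half of the slots, and is idle and
accessed in the remaining quarter.

\section{Conclusions}\label{sec:concl}

Under independent i.i.d.\ traffic and perfect sensing, we have found the exact
worst-case price of PU priority for every matroid constraint on channels.
Queue-length information does not improve it. Priority is free under any
channel-level constraint when no PU is light, and it can cost a factor of $N$ when
radios have specialized roles. We have not determined $\R_1$ for each individual
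system with light PUs. The policy that attains the exact constant guarantees only
mean-rate stability, and the trade-off between SU rate and PU delay remains open.

\appendices

\section{Basic Estimates and Proof of Proposition \ref{prop:lp}}\label{app:lp}

In a window of $T$ slots, we count time from the start of the window. By Doob's
inequality, a martingale that starts at zero and has increments of bounded
variance is $o(T)$. Iterating \eqref{eq:queue} from the last idle slot, or from
time $0$ if there is none, gives
\[
Q_n(T)\le Q_n(0)+1+\max_{0\le t\le T}\sum_{\tau=t}^{T-1}\bigl(A_n(\tau)-S_n(\tau)\bigr).
\]
Consequently,
\begin{equation}\label{eq:growth}
\sum_{\tau=t}^{T-1}p_n(\tau)\ge\lambda_n(T-t)-o(T)\ \text{ for all }t
\quad\Longrightarrow\quad Q_n(T)\le Q_n(0)+o(T).
\end{equation}

Now suppose that a policy obeys PU priority and draws its relay actions as
described after \eqref{eq:balance}. Among the first $t$ slots, let $I_n(t)$ count
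those in which $n$ is idle, and let $H_n(t)$ count those in which $n$ is busy and
relayed. Subtracting conditional means in \eqref{eq:queue} gives
\begin{equation}\label{eq:flow}
Q_n(t)-Q_n(0)=\lambda_nt-\mu_n\bigl(t-I_n(t)\bigr)-\Delta_nH_n(t)+o(T).
\end{equation}

For the frames of Section~\ref{sec:main}, the frame in progress at time $t$ has
length $o(t)$, and terms $o(T)$ from the completed frames add up to $o(t)$. It
therefore suffices to check stability and rates at frame boundaries. No mode
exceeds its share of time by more than the length of the current frame, so the
fraction of time spent in mode $y$ tends to $w_y$.

To prove Proposition~\ref{prop:lp}, take a policy in $\C_2$, and let $x$ be a
subsequential limit of its expected action frequencies. Mean-rate stability forces
the departure rate of PU $n$ to be $\lambda_n$. That rate is at most the average
of $\E p_n(t)$, which gives the first inequality in \eqref{eq:lp}. The second is
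the power budget, and the SU rates are at most $\bar r(x)$. Conversely, given a
feasible $x$, draw i.i.d.\ schedules with mean $x$. This policy has rates
$\bar r(x)$, meets the budgets, and is stable by \eqref{eq:growth}.

\section{Proof of Lemma \ref{lem:blocks}}\label{app:blocks}

Let $\rho$ be the rank function of $\M$, and call $Y$ \emph{tight} if
$y(Y)=\rho(Y)$. By submodularity, unions and intersections of tight sets are
tight. Take a maximal chain $\emptyset=Y_0\subset\dots\subset Y_q$ of tight sets,
and put $Y_{q+1}=\mathcal N$. The blocks are the nonempty sets
$Y_j\setminus Y_{j-1}$, with minors $(\M|Y_j)/Y_{j-1}$.

For $D\subseteq Y_j\setminus Y_{j-1}$, tightness of $Y_{j-1}$ gives
$y(D)\le\rho(D\cup Y_{j-1})-\rho(Y_{j-1})$. This is (i). Property (ii) follows by
induction on $j$ from the definition of contraction.

Suppose that two mixed channels $n,n'$ lie in $Y_j\setminus Y_{j-1}$. If a tight
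set $Y$ contained exactly one of them, then $Y_{j-1}\cup(Y\cap Y_j)$ would be a
tight set strictly between $Y_{j-1}$ and $Y_j$. This contradicts maximality. So
every tight set contains both channels or neither. Both have positive relay and
access shares, and hence $y\pm\epsilon(\mathbf 1_n-\mathbf 1_{n'})\in\Pi$ for
small $\epsilon>0$. This is impossible at a vertex, which proves (iii).

\section{Proof of Lemma \ref{lem:rank}}\label{app:rank}

We use two standard facts \cite{Oxley}. Every cocircuit of a minor is contained in
a cocircuit of the original matroid. The complement of a flat of corank $q$ is a
union of $q$ cocircuits. By monotonicity of $\rho$, we may assume that the
inclusion probabilities equal $y_n$.

In Steps 1 and 2, $F$ is empty, $L$ is the whole ground set, and all cocircuits
have at most $k$ elements.

\emph{Step 1: the case $y(L)=\rho(L)$.} Let $X_t$ contain each $n$ independently
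with probability $ty_n$, and put $\varphi(t)=\rho(L)-\E\rho(X_t)$. Write
$\mathrm{cl}$ for closure. For $t<1$,
\[
-\varphi'(t)=\sum_ny_n\Pr\{n\notin\mathrm{cl}(X_t\setminus\{n\})\}
=\E\sum_{n\notin\mathrm{cl}(X_t)}\frac{y_n}{1-ty_n}.
\]
Suppose that $\mathrm{cl}(X_t)$ has corank $q\ge1$. Its complement has at most
$qk$ elements and has $y$-weight at least $\rho(L)-\rho(X_t)=q$. The function
$v\mapsto v/(1-tv)$ is convex and increasing on $[0,1]$ and vanishes at $0$. Pad
the last sum with zeros to $qk$ terms. By Jensen's inequality it is at least
$q/(1-t/k)$. Taking expectations gives $-\varphi'(t)\ge\varphi(t)/(1-t/k)$. Hence
$\varphi(t)(1-t/k)^{-k}$ is nonincreasing on $[0,1)$, and
$\varphi(1)\le(1-1/k)^k\rho(L)$, as required.

\emph{Step 2: general $y$.} Minimize $\Phi(y)=\E\rho(X)-\gamma_ky(L)$ over the
polytope, and choose a minimizer with $y(L)$ as large as possible. Let $Y$ be the
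union of its tight sets. Suppose that $n\notin Y$ and $y_n>0$. Then $y_n$ can be
moved slightly in either direction. Since $\Phi$ is affine in $y_n$, it is
constant in $y_n$, which contradicts the choice of $y$. So $y$ is supported on the
tight set $Y$. Step 1, applied to the restriction to $Y$, gives $\Phi(y)\ge0$.

\emph{Step 3: general $F$.} Contract $F$ and restrict to $L$. The cocircuits of
this minor have at most $\min\{c,|L|\}\le k$ elements. Let $y'$ be a maximal
vector in its polytope subject to $y'\le y$ on $L$. Let $Y$ be the union of the
sets that are tight for $y'$ in the minor. Then $y'=y$ on $L\setminus Y$. With
$\sigma=\rho(F)-y(F)\ge0$, we get
\[
y'(L)=\rho(Y\cup F)-\rho(F)+y(L\setminus Y)\ge y(L)-\sigma .
\]
By Step 2 and monotonicity,
\[
\E\rho(F\cup X)\ge\rho(F)+\gamma_k\bigl(y(L)-\sigma\bigr)\ge y(F)+\gamma_ky(L).
\]

\section{Proof of Lemma \ref{lem:frame}}\label{app:frame}

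There are finitely many modes and blocks, so fix one of each. Let $\rho$ be the
rank function of the block's minor. We write $\mu,\Delta,Q,I$ for the quantities
of $\star$, and put $h=h_\star(y)$ and $u=u_\star(y)$. If there is no mixed
channel, omit everything that refers to it.

For $D\subseteq F\cup L$, let $X_D(t)$ be the set of channels in $D$ that present
a request in slot $t$. Define
\[
g_D(t)=\rho(X_D(t)\cup\{\star\})-\rho(X_D(t))\in\{0,1\},\qquad
\Gamma_D(t)=\sum_{\tau<t}g_D(\tau)\mathbf 1\{Q(\tau)=0\}.
\]

\emph{Step 1: the access-only queues.} During the frame these queues receive no
relaying. They therefore form a Markov chain that does not depend on the policy.
The zero state is reachable from every state, and is aperiodic and positive
recurrent. In the stationary law the queues are independent, and $n$ is idle with
probability $1-\lambda_n/\mu_n\ge y_n$.

At all times, a light queue is at most the queue that has the same $A_n,V_n$ and
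is never relayed. Hence the laws of $(Q_n)_{n\in L}$ at the starts of all epochs
form a tight family. Let $\bar\rho_D$ and $\bar g_D$ be the stationary means of
$\rho(X_D)$ and $g_D$. The ergodic theorem and tightness give
\begin{equation}\label{eq:erg}
\sum_{\tau<t}\rho(X_D(\tau))=\bar\rho_Dt+o(T),\qquad
\sum_{\tau<t}g_D(\tau)=\bar g_Dt+o(T).
\end{equation}

Put $d_D=y(D\cap F)+\gamma y(D\cap L)$. We apply Lemma~\ref{lem:rank} twice, which
is allowed because $|L|+1\le m+1$. First treat $\star$ as always present. Then
lower its coordinate to $p$ and treat it as present independently with probability
$p$. This gives
\begin{align}
\bar\rho_D+\bar g_D&\ge d_D+y_\star,\label{eq:rank1}\\
\bar\rho_D+p\,\bar g_D&\ge d_D+\gamma p\qquad(0\le p\le y_\star).\label{eq:rank2}
\end{align}

\emph{Step 2: the dependence is favorable.} We claim that for all
$t_1\le t_2\le T$,
\begin{equation}\label{eq:harris}
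\Gamma_D(t_2)-\Gamma_D(t_1)\ge\bar g_D\bigl(I(t_2)-I(t_1)\bigr)-o(T).
\end{equation}
Condition on the history $\mathcal G$ at the start of an epoch, which fixes the
list. For each slot of the epoch, draw in advance the relay action that $\star$
would receive. Condition also on these draws and on $A_\star,V_\star$.

Raising any of the independent variables $A_n(\tau),V_n(\tau)$ with $n\in L$ can
only lengthen the queues in $L$, and so can only remove requests. By
submodularity, $g_D(t)$ cannot decrease. A request of type $\tb$ would be granted
exactly when $\tb$ is listed and $\star$ is not spanned by the requests from
$F\cup L$ listed ahead of it. Removing requests preserves this event. Since
\eqref{eq:queue} is monotone, $Q(t)$ cannot increase.

Thus $g_D(t)$ and $\mathbf 1\{Q(t)=0\}$ are nondecreasing functions of the same
independent variables. By Harris's inequality, such functions have nonnegative
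covariance \cite{EPW}. Given $\mathcal G$, $g_D(t)$ is independent of the other
variables on which we conditioned. Averaging over them gives
\[
\E\bigl[\mathbf 1\{Q(t)=0\}(g_D(t)-\bar g_D)\mid\mathcal G\bigr]
\ge-\bigl|\E[g_D(t)\mid\mathcal G]-\bar g_D\bigr| .
\]
By convergence to stationarity and tightness, the sum of the right side over an
epoch has expectation $o(\ell)$, uniformly over the epochs.

Let $\xi_j$ be the sum of $\mathbf 1\{Q(t)=0\}(g_D(t)-\bar g_D)$ over epoch $j$.
We have shown that the negative parts of the conditional means of
$\xi_1,\dots,\xi_\ell$ add up to $o(T)$. Since $|\xi_j|\le\ell$, the centered
partial sums form a martingale whose expected maximum is $O(\ell^{3/2})$.
Incomplete epochs at the two ends of an interval contribute at most $2\ell$. This
proves \eqref{eq:harris}.

\emph{Step 3: fluid limits.} Take any sequence of sample paths with
$\ell\to\infty$ on which the error terms in \eqref{eq:flow} for $\star$,
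\eqref{eq:erg} and \eqref{eq:harris}, divided by $T$, tend to zero uniformly. We
show that $\max_{j,t}|Z_j(t)|/T\to0$ and $\limsup I(T)/T\le u$ along it. These
ratios are bounded, so the lemma then follows from Markov's inequality.

Rescale time and all counters by $T$. The counters have bounded increments. Every
subsequence therefore has a further subsequence on which they converge uniformly
to Lipschitz functions on $[0,1]$, and on which $Q(0)/T\to q_0\in[0,\infty]$. We
keep the same letters for the limits, and consider only interior times at which
all of them are differentiable.

If $q_0=\infty$, then $I\equiv0$. Otherwise, \eqref{eq:flow} and \eqref{eq:split}
show that the rescaled queue has a limit $Q\ge0$ with
$\dot Q=\mu(\dot I-u)-\Delta(\dot G_\tb-h)$. Where $Q>0$ we have $\dot I=0$, and
where $Q=0$ we have $\dot Q=0$. In all cases,
\begin{equation}\label{eq:fluid}
\dot I>0\quad\Longrightarrow\quad\Delta(\dot G_\tb-h)=\mu(\dot I-u).
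\end{equation}

All limit deficits are nonnegative. For $j\ne\tb$, the unscaled $Z_j$ decreases
only in epochs that it enters with a positive value, so it is at least $-\ell$.
Where the limit $Z_\tb$ is negative, $\dot G_\tb=0$. There \eqref{eq:fluid} gives
$\dot I\le u$, so $\dot Z_\tb\ge h>0$. As $Z_\tb(0)=0$, it cannot become negative.

Fix a time, and let $J$ be the set of types with positive limit deficit. The other
deficits are at a minimum and have derivative zero. Near this time, for large
$\ell$, the types in $J$ are listed ahead of all others. In each slot, the number
of grants to these types is therefore the rank of the set of channels that present
them.

Let $D=J\cap(F\cup L)$. By \eqref{eq:deficits} and \eqref{eq:erg},
\[
\sum_{j}\dot Z_j=
\begin{cases}
d_D-\bar\rho_D & \text{if }\tb,\ti\notin J,\\
d_D+y_\star-\dot I-(\bar\rho_D+\bar g_D-\dot\Gamma_D) & \text{if }\tb\in J,\ \ti\notin J,\\
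d_D+y_\star-(1-\gamma)\dot I-(\bar\rho_D+\bar g_D) & \text{if }\tb,\ti\in J,\\
d_D+\gamma\dot I-(\bar\rho_D+\dot\Gamma_D) & \text{if }\tb\notin J,\ \ti\in J.
\end{cases}
\]
The first expression is nonpositive by \eqref{eq:rank2} with $p=0$. The second and
third are nonpositive by \eqref{eq:rank1}, since $\dot\Gamma_D\le\dot I$ and
$\gamma\le1$. In the fourth case $\dot Z_\tb=0$, so $\dot I\le y_\star$. Also
$\dot\Gamma_D\ge\bar g_D\dot I$ by \eqref{eq:harris}. Hence the fourth expression
is nonpositive by \eqref{eq:rank2} with $p=\dot I$.

The sum of the limit deficits starts at zero and cannot increase, so all of them
vanish. In particular, $\dot G_\tb+\dot I=h+u$. Together with \eqref{eq:fluid},
this gives $\dot I\in\{0,u\}$ almost everywhere, and so $I(1)\le u$.

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:reg}}\label{app:main}

\emph{Part (a).} Run the policy of Section~\ref{sec:main} for a normalized
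feasible $x$, and consider a frame in mode $y$. By Lemma~\ref{lem:frame}, a
relay-only channel is relayed $y_nt+o(T)$ times in the first $t$ slots. An
access-only channel is accessed $\gamma y_nt+o(T)$ times. In both cases
\eqref{eq:growth} shows that the queue grows by at most $o(T)$. For an access-only
channel we may take $p_n=\mu_n$ in \eqref{eq:growth}, since service in idle slots
has no effect.

For a mixed channel, let $W=u_n(y)T-I_n(T)$. By Lemma~\ref{lem:frame},
$W=|W|+o(T)$. The channel is relayed $h_n(y)T+W+o(T)$ times and accessed
$\gamma u_n(y)T-\gamma W+o(T)$ times. Hence \eqref{eq:flow} gives
\[
Q_n(T)-Q_n(0)=-(\mu_n+\Delta_n)|W|+o(T).
\]
Sum over the frames up to a frame boundary $t$. With $\sum|W|$ taken over the
frames in which $n$ is mixed, we obtain
\[
\E Q_n(t)+(\mu_n+\Delta_n)\,\E\sum|W|=o(t).
\]
So every PU queue is mean-rate stable, and the terms $W$ are negligible. By
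\eqref{eq:average}, the frequency of each relay action $a$ converges in $L^1$ to
$x_a$, and that of each access action converges to $\gamma x_a$. The power budgets
hold and the rate vector is $\gamma\bar r(x)$. Proposition~\ref{prop:lp} completes
the proof.

\emph{Part (b).} Take a cocircuit with $c$ elements, and label $k$ of them
$1,\dots,k$. Let $B$ be a maximal independent subset of its complement. Then
$B\cup\{j\}$ is a basis for each $j\le k$. Fix $\eta\in(0,1)$ and use Bernoulli
arrivals with the following parameters.
\begin{itemize}
\item Each $n\in B$ has $\lambda_n=1/2$, $\mu_n=1/4$, and one relay action of gain
$1/4$.
\item Each $j<k$ has $\lambda_j=1-1/k$, $\mu_j=1$, and one access action.
\item Channel $k$ has $\lambda_k=\mu_k=\eta$, one relay action of gain $1-\eta$,
and one access action.
\item All other channels have $\lambda_n=\mu_n=1/2$ and no actions.
\end{itemize}
All actions use unit power, and access always succeeds. The relay action of
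channel $k$ belongs to an SU with budget $\eta/k$. All other actions belong to a
second SU with budget $N$. There are $k-1\le m$ light PUs.

Set $h_n=1$ on $B$, $u_j=1/k$ for $j<k$, $h_k=\eta/k$ and $u_k=(1-\eta)/k$. The
total shares are the average of the bases $B\cup\{j\}$, and \eqref{eq:lp} holds.
So the second SU can have rate $1-\eta/k$ in $\C_2$.

Now take a policy in $\C_1$, and pass to a subsequence along which the expected
time averages converge. Let $\bar I_n$ and $\bar H_n$ be the limits of
$\E I_n(t)/t$ and $\E H_n(t)/t$. Stability gives
$\lambda_n=\mu_n(1-\bar I_n)+\delta\bar H_n$ on a channel whose relay gain is
$\delta$. For $n\in B$ this forces $\bar H_n=1$. Hence, outside a vanishing
fraction of slots, at most one of the channels $1,\dots,k$ is accessed. For
channel $k$, the budget gives $\bar H_k\le\eta/k$, so $\bar I_k\le1/k$.

For $j<k$ and $t\ge1$ we have $Q_j(t)=A_j(t-1)$. These variables are independent
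of one another. They are also independent of $Q_k(t)$, because the schedule of
slot $t-1$ is chosen before they are seen. The rate of the second SU is at most
the frequency with which some channel in $\{1,\dots,k\}$ is idle, which is
\[
1-(1-1/k)^{k-1}(1-\bar I_k)\le\gamma_k .
\]
For small $\eta$ we have $\alpha(1-\eta/k)>\gamma_k$, which proves (b).

\emph{Corollary \ref{cor:reg}.} Statement (i) follows from
$f(\gamma r)\ge\gamma f(r)+(1-\gamma)f(0)$.

For (ii), let $x^\circ$ satisfy \eqref{eq:lp} strictly. We may set its access
variables to zero. Choose a feasible $x$ with $\bar r(x)\ge r$, and
$\epsilon\in(0,1)$ with $(1-\epsilon)\gamma>\alpha$. Normalize
$(1-\epsilon)x+\epsilon x^\circ$, which meets the power budgets strictly, and run
the policy of part (a) for it during $t_0$ slots. Then use i.i.d.\ schedules with
mean $x^\circ$ until all channels are idle, and restart.

In the second stage every queue has service probability above its load. So the
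Euclidean norm of $Q$ has uniformly negative drift outside a finite set, and the
zero state is reachable from every state. By Foster's criterion, this stage has
mean length $O(1+\sum_n\E Q_n(t_0))=o(t_0)$. For large $t_0$, the renewal-reward
theorem gives rates at least $\alpha r$ and powers within budget. Each backlog is
at most the number of arrivals in the current cycle, so mean-rate stability holds
as well.

\section{Proof of Theorem \ref{thm:heavy}}\label{app:heavy}

Let $x$ be normalized and feasible. Since $\lambda_n\ge\mu_n$, an unassisted
channel has $u_n=0$ and $\lambda_n=\mu_n$. It is left alone and is stable by
\eqref{eq:growth}.

Write $z=(h_n+u_n)_n$ as a convex combination of indicator vectors of sets
$J\in\M$, and assign frames to these sets as before. In a frame of $J$, relay on
every busy channel of $J$, and access every idle channel of $J$ that has $u_n>0$.

Fix an assisted channel $n$. Its queue evolves as if it were relayed in every slot
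of the frames with $n\in J$. The corresponding service probabilities are
deterministic, and their time average tends to $\mu_n+\Delta_nz_n\ge\lambda_n$.
Applying \eqref{eq:growth} to the window $[0,t]$ gives $\E Q_n(t)=o(t)$.

In a frame with $n\notin J$, apply \eqref{eq:flow} at the last idle slot $t$, if
there is one. This gives
\[
0\ge Q_n(t)-Q_n(0)=(\lambda_n-\mu_n)t+\mu_nI_n(t)+o(T).
\]
So such a frame contains only $o(T)$ idle slots of $n$. Over the whole window
$[0,t]$ we therefore have
\[
H_n(t)+I_n(t)=z_nt+o(t),\qquad
\mu_n\bigl(t-I_n(t)\bigr)+\Delta_nH_n(t)=\lambda_nt+o(t),
\]
where the second equation is \eqref{eq:flow}. By \eqref{eq:balance}, the solution
is $H_n(t)=h_nt+o(t)$ and $I_n(t)=u_nt+o(t)$. All but $o(t)$ of the idle slots are
accessed. Each action $a$ thus has frequency $x_a$, and $\bar r(x)\in\R_0$.

\section{Proof of Theorem \ref{thm:general}}\label{app:general}

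\emph{Part (a).} Let $x$ be normalized and feasible, and let $\nu$ be a
distribution on $\Sigma$ with mean $x$. Assign frames to the $N$ channels with
equal weights. A frame of channel $n$ has two stages.

In the first stage, draw each schedule from $\nu$ and delete its access actions.
If $u_n=0$, this stage fills the frame. Otherwise it lasts until channel $n$ is
first idle or the frame ends. Let $\tau\le T$ be its length.

For the second stage, put $\iota=u_n$ if $n$ is assisted, and
$\iota=1-\lambda_n/\mu_n\ge u_n$ if not. Note that $u_n<1$ because $\lambda_n>0$.
When $n$ is idle, with probability $u_n/\iota$ draw from $\nu$ conditioned on
containing an access action on $n$. In all other cases, draw from $\nu$
conditioned on containing none. Delete the access actions on the other channels.

In the second stage, a busy slot of $n$ has success probability
\[
\mu_n+\frac{\Delta_nh_n}{1-u_n}=\frac{\lambda_n}{1-\iota}>\lambda_n .
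\]
So $Q_n$ is a positive recurrent chain that starts at zero and has stationary idle
probability $\iota$. The stationary law of the drawn schedule is therefore $\nu$.

Apply the law of large numbers to the first stage, and the strong Markov property
and the ergodic theorem to the second. Every relay action $a$ is used $x_at+o(T)$
times in the first $t$ slots of the frame. Every $a\in\mathcal U_n$ is used
$x_a(T-\tau)+o(T)$ times in the frame.

By \eqref{eq:lp} and \eqref{eq:growth}, every queue other than $Q_n$ grows by at
most $o(T)$. The same holds for $Q_n$ if $u_n=0$. If $u_n>0$, then $Q_n$ is
nonempty throughout the first stage and has drift at most $-\mu_nu_n$ there. In
the second stage it stays $o(T)$. Hence
\[
Q_n(T)\le Q_n(0)-\mu_nu_n\tau+o(T).
\]
Summing over frames proves mean-rate stability. It also shows that the first
stages of channels with $u_n>0$ take $o(t)$ slots in total. Relay actions
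therefore have frequencies $x_a$, and access actions have frequencies $x_a/N$.

\emph{Part (b).} Give every PU Bernoulli arrivals with $\lambda_n=1-1/N$, and let
$\mu_n=\eta<1/2$. There are $N-1$ SUs that can only relay. Each can relay on any
one channel, raising the success probability there to $1$. One further SU can only
access, on any one channel, and always succeeds. The power budgets do not bind.

Without priority, let the last SU access a uniformly random channel in each slot
while the others relay on the remaining channels. All PUs are stable, and the last
SU has rate $1$.

Now take a policy in $\C_1$. Let $W(t)\ge0$ be $N-1$ minus the number of busy
channels relayed in slot $t$. Write $\langle\cdot\rangle$ for the $\limsup$ of an
expected time average. The total load is $N-1$, and the expected number of
departures in slot $t$ is at most $N-1-\E W(t)+N\eta$. Hence
$\langle W\rangle\le N\eta$.

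Fix $i\ne j$. In a slot with $W=0$, at least one of the queues $i,j$ delivers a
packet. Suppose that $Q_i(t),Q_j(t)\le1$. With conditional probability $N^{-4}$,
neither queue has an arrival in slots $t$ and $t+1$. The two queues then cannot
deliver three packets in slots $t,t+1,t+2$, so $W\ge1$ in one of these slots. It
follows that
\[
\bigl\langle\mathbf 1\{Q_i\le1,\,Q_j\le1\}\bigr\rangle\le3N^4\langle W\rangle\le3N^5\eta .
\]
Let $Y(t)$ be the number of queues with at most one packet. Since
$Y\le1+\binom Y2$, we get $\langle Y\rangle\le1+\frac32N^7\eta$.

Channel $n$ can be idle in slot $t+1$ only if $Q_n(t)\le1$ and $A_n(t)=0$. The
expected number of idle channels in slot $t+1$ is therefore at most $\E Y(t)/N$.
So the rate of the last SU is at most $(1+\frac32N^7\eta)/N$, which is below
$\alpha$ for small $\eta$.

\begin{thebibliography}{99}
\bibitem{Simeone} O.~Simeone, Y.~Bar-Ness, and U.~Spagnolini, ``Stable throughput
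of cognitive radios with and without relaying capability,'' \emph{IEEE Trans.
Commun.}, vol.~55, pp.~2351--2360, 2007.

\bibitem{UN} R.~Urgaonkar and M.~J. Neely, ``Opportunistic cooperation in
cognitive femtocell networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~30, no.~3,
pp.~607--616, 2012.

\bibitem{CMGKT} N.~D. Chatzidiamantis, E.~Matskani, L.~Georgiadis,
I.~Koutsopoulos, and L.~Tassiulas, ``Optimal primary-secondary user cooperation
policies in cognitive radio networks,'' arXiv:1307.5613, 2013.

\bibitem{EKP} A.~El~Shafie, T.~Khattab, and H.~V. Poor, ``Protocol design and
stability analysis of cooperative cognitive radio users,'' arXiv:1311.2903, 2013.

\bibitem{DAC} D.~Das, A.~A. Abouzeid, and M.~Codreanu, ``Opportunistic scheduling
and relaying in a cooperative cognitive network,'' in \emph{Proc. WiOpt}, 2014.

\bibitem{MGK} A.~Mohan, A.~Gopalan, and A.~Kumar, ``Throughput optimal
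decentralized scheduling with single-bit state feedback for a class of queueing
systems,'' arXiv:2002.08141, 2020.

\bibitem{CCPV} G.~Calinescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak, ``Maximizing
a submodular set function subject to a matroid constraint,'' in \emph{Proc. IPCO},
2007.

\bibitem{CVZ} C.~Chekuri, J.~Vondr\'ak, and R.~Zenklusen, ``Submodular function
maximization via the multilinear relaxation and contention resolution schemes,''
\emph{SIAM J. Comput.}, vol.~43, no.~6, 2014; arXiv:1105.4593.

\bibitem{HKLV} E.~Husi\'c, Z.~K. Koh, G.~Loho, and L.~A. V\'egh, ``On the
correlation gap of matroids,'' arXiv:2209.09896, 2022.

\bibitem{PW} N.~Patel and D.~Wajc, ``Combinatorial stationary prophet
inequalities,'' arXiv:2312.08245, 2023.

\bibitem{Neely} M.~J. Neely, \emph{Stochastic Network Optimization with
Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.

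\bibitem{Schrijver} A.~Schrijver, \emph{Combinatorial Optimization: Polyhedra and
Efficiency}. Springer, 2003, ch.~40.

\bibitem{HBK} I-H. Hou, V.~Borkar, and P.~R. Kumar, ``A theory of QoS for
wireless,'' in \emph{Proc. IEEE INFOCOM}, 2009.

\bibitem{DW} A.~Dimakis and J.~Walrand, ``Sufficient conditions for stability of
longest-queue-first scheduling: Second-order properties using fluid limits,''
\emph{Adv. Appl. Probab.}, vol.~38, 2006.

\bibitem{Oxley} J.~Oxley, \emph{Matroid Theory}, 2nd ed. Oxford University Press,
2011.

\bibitem{EPW} J.~D. Esary, F.~Proschan, and D.~W. Walkup, ``Association of random
variables, with applications,'' \emph{Ann. Math. Statist.}, vol.~38,
pp.~1466--1474, 1967.
\end{thebibliography}
\end{document}
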